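# MONOTONICITY OF THE LAGRANGIAN FUNCTION FOR ARBITRARY INTERIOR POINT TRANSFORMATION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamala and Halická showed that the Lagrangian function need not be monotone along the trajectory of a general barrier or quasibarrier function. We prove that one additional parameter, a common scale of the constraints, restores monotonicity for every function of their class and every $C^1$ convex program with a Slater point and a nonempty bounded optimal set. Along a problem-dependent curve of the two parameters both bounds on the optimal value are monotone, and their gap decreases at a universal rate with a sharp exponent. For linear programs at fixed scale and smooth transformation functions, we give a necessary and sufficient condition for monotonicity under all objectives and all positive weightings and rescalings of the inequalities. Finally, a full-dimensional polytope without redundant inequalities yields monotonicity for all linear objectives and all smooth transformation functions if and only if it is built from points by products and joins. This answers the question of Hamala and Halická on redundant constraints in the negative.

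*Key words and phrases.* Convex programming, barrier trajectory, dual bound, circuits, series-parallel polytopes.

## 1. Introduction

A parametric interior point method encloses the optimal value between the current objective value and the current value of the Lagrangian. The first bound never deteriorates as the parameter decreases [7], but the second may [10]. In this paper we show how to make both bounds monotone in convex programming, and we determine when the classical method is already monotone in linear programming.

We study the problem

$$\operatorname{Min}\{f(x)\mid x\in K\},\qquad K=\{x\in\mathbb R^n\mid g_i(x)\ge0,\ i=1,\dots,m\}.\tag{1}$$

Our standing assumptions are those of [10]. The functions $f$ and $-g_i$ are convex and $C^1$ on $\mathbb R^n$. The set $K^0=\{x\mid g(x)>0\}$, where $g=(g_1,\dots,g_m)^\top$, is nonempty. The optimal set is nonempty and bounded. The optimal value is denoted by $f^*$.

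A *transformation function* is a $C^1$ function $\Gamma:(0,\infty)\to\mathbb R$ whose derivative increases strictly from $-\infty$ to $0$. Thus $\Gamma$ is decreasing and strictly convex, and

$$\Pi=-1/\Gamma'$$

is an increasing homeomorphism of $(0,\infty)$. We usually specify $\Gamma$ by giving $\Pi$, and we call it *smooth* if $\Pi\in C^1$ and $\Pi'>0$. Both barriers ($\Gamma(0_+)=\infty$) and quasibarriers ($\Gamma(0_+)<\infty$) are included.

For a *weight* $r>0$ and a *scale* $s>0$ put

$$T(x;r,s)=f(x)+rs\sum_{i=1}^m\Gamma\big(g_i(x)/s\big).\tag{2}$$

The classical method has $s=1$. Let $x$ minimize (2) over $K^0$ and define

$$u_i=\frac{r}{\Pi(g_i(x)/s)}>0.\tag{3}$$

The equation $\nabla_xT=0$ says that $x$ minimizes the convex Lagrangian $f-u^\top g$ over $\mathbb R^n$. Hence the numbers

$$F(r,s)=f(x),\qquad L(r,s)=f(x)-u^\top g(x),\qquad \Delta(r,s)=u^\top g(x)$$

satisfy $L\le f^*\le F$ and $\Delta=F-L>0$. Lemma 1 shows that they are well defined.

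## 2. Problem Formulation and Review of Results

Write $L(r)=L(r,1)$. We call $L(r)$ *monotone* if it is nonincreasing in $r$, so that the lower bound does not deteriorate as $r\downarrow0$.

For the logarithmic barrier, monotonicity is due to Megiddo [11] in linear programming and to Den Hertog, Roos and Terlaky [5] in convex programming. The latter authors also treated inverse barriers in linear programming [6]. Hamala and Halická [10] proved it for all powers $\Pi(\xi)=\xi^p$, $p>0$, and regular $C^2$ convex programs. They also proved it for every smooth $\Pi$ and linear programs over simplices and parallelepipeds, and noted the extension to products of simplices. For $\Pi(\xi)=e^\xi-1$ they found a counterexample containing a redundant inequality, and they asked whether redundancy is necessary for failure.

Two problems remain. **Does every transformation function have a trajectory on which both bounds are monotone? For which functions and which constraints is the classical trajectory of this kind?**

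**The first result** (Theorem 1, Section 3) answers the first question affirmatively. For every $\Pi$ and every problem (1), the parameters $r,s$ can be decreased continuously so that $F$ and $L$ are both monotone and $\Delta/\sqrt{rs}$ is nonincreasing. The curve $(r,s)$ depends on the problem. The square root cannot be replaced by a higher power.

**The second result** (Theorem 2, Section 4) concerns linear programming with $s=1$. To a smooth $\Pi$ we assign its elasticity $h$ and the relative spread of $h$:

$$h(\xi)=\frac{\xi\,\Pi'(\xi)}{\Pi(\xi)},\qquad \theta=\sup_{\xi,\eta>0}\frac{h(\xi)-h(\eta)}{h(\xi)+h(\eta)}\in[0,1].\tag{4}$$

To the system of inequalities we assign an affine invariant $\Lambda\ge1$. Monotonicity holds for all objectives and all positive weightings and rescalings of the inequalities exactly when

$$\theta\Lambda\le1.$$

For linear programs, the two positive theorems of [10] are extreme cases of this criterion: powers have $\theta=0$, while simplices and parallelepipeds have $\Lambda=1$.

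**The third result** (Theorem 3, Section 5) classifies the polytopes without redundant inequalities on which $L(r)$ is monotone for every linear objective and every smooth $\Pi$. They are those generated from points by products and joins. On every other polytope, even $\Pi(\xi)=e^\xi-1$ fails for some objective and some rescaling of the facet inequalities.

The family (2) is not new. Its convergence was studied by Auslender [1], and Gonzaga and Castillo [8] adjust two parameters of a penalty function according to feasibility of the iterates. Our contribution is inequality (5) and the monotone trajectories derived from it. Monotonicity of both objectives for the iterates of logarithmic primal-dual methods is treated in [13]. A different property, monotonicity of the faces visited under quadratic regularization, is characterized in [9]. Theorem 3 is analogous to the characterization of the networks free of Braess's paradox as the series-parallel ones [12]. Its combinatorial part, Lemma 7, is a polyhedral form of Brylawski's theorem [2].

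## 3. Monotonicity of $L(r,s)$ for Arbitrary $\Pi$

**Lemma 1.** *For all $r,s>0$ the function (2) attains its minimum over $K^0$. The values $f(x)$ and $g(x)$ are the same for all minimum points and depend continuously on $(r,s)$. Consequently $F$, $L$ and $\Delta$ are continuous.*

*Proof.* Put $\Gamma(0)=\Gamma(0_+)\in(-\infty,\infty]$. Then $T$ is lower semicontinuous on $K\times(0,\infty)^2$.

Since the optimal set is nonempty and bounded, convexity gives $f(x)\ge\gamma|x|-C$ on $K$ for some $\gamma>0$. Concavity gives $g_i(x)\le C(1+|x|)$. Since $\Gamma'(\xi)\to0$ at infinity, for each $\varepsilon>0$ we have $\Gamma(\xi)\ge-\varepsilon\xi-C_\varepsilon$. Hence $T\ge\gamma|x|/2-C'$ on $K$, uniformly for $(r,s)$ in a compact set. So $T$ attains its minimum over $K$.

Suppose that a minimum point $x$ has $g_k(x)=0$, and take $\bar x\in K^0$. For $0\le t\le1$, the value of $T$ at $(1-t)x+t\bar x$ is at most

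$$(1-t)f(x)+tf(\bar x)+rs\sum_i\Gamma\Big(\frac{(1-t)g_i(x)+tg_i(\bar x)}{s}\Big).$$

At $t=0$ this expression equals the finite minimum and has right derivative $-\infty$, a contradiction. Thus $x\in K^0$.

If two minimum points had different vectors $g(x)$, their midpoint would have a smaller value of $T$, because $\Gamma$ is decreasing and strictly convex. So $g(x)$ is unique, and therefore so is $f(x)$.

Finally, if $(r_k,s_k)\to(r,s)$, the corresponding minimum points are bounded. By lower semicontinuity each of their limit points minimizes $T(\cdot;r,s)$. Continuity follows from uniqueness. □

The next inequality compares any two members of the family (2).

**Lemma 2.** *Let $F_0,L_0,\Delta_0$ correspond to $(r_0,s_0)$, and let $F,L,\Delta$ correspond to $(r,s)=(\rho r_0,\sigma s_0)$, where $\rho,\sigma>0$. Then*

$$(1-\rho)(F_0-F)+(1-\sigma)(L-L_0)\ \ge\ (1-\rho)(1-\sigma)\Delta_0.\tag{5}$$

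*Proof.* Let $g^0,u^0$ and $g,u$ be the constraint values and multipliers at the two minimum points. As $1/\Pi$ is decreasing, (3) gives

$$\Big(\frac{u_i}{r}-\frac{u_i^0}{r_0}\Big)\Big(\frac{g_i}{s}-\frac{g_i^0}{s_0}\Big)\le0 .$$

Multiplying by $rs$ and summing over $i$, we obtain

$$\Delta+\rho\sigma\Delta_0\le\rho\,(u^0)^\top g+\sigma\,u^\top g^0 .$$

Each of the two points minimizes its own Lagrangian, so $L_0\le F-(u^0)^\top g$ and $L\le F_0-u^\top g^0$. With $a=F_0-F$ and $b=L-L_0$ this reads

$$(u^0)^\top g\le\Delta_0-a,\qquad u^\top g^0\le\Delta_0-b.$$

Since $\Delta=\Delta_0-a-b$, we conclude that

$$\Delta_0-a-b+\rho\sigma\Delta_0\le\rho(\Delta_0-a)+\sigma(\Delta_0-b),$$

which is (5). □

**Lemma 3.** *For every $(r_0,s_0)$ and $q\in(0,1)$ there are $\rho,\sigma\in[q,1]$ with $\rho\sigma=q$ such that, in the notation of Lemma 2,*

$$F_0-F\ge\tfrac12(1-\sigma)\Delta_0,\qquad L-L_0\ge\tfrac12(1-\rho)\Delta_0.\tag{6}$$

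*In particular $F\le F_0$, $L\ge L_0$ and $\Delta\le\frac{1+q}{2}\Delta_0$.*

*Proof.* For $\rho\in[q,1]$ put $\sigma=q/\rho$ and

$$\varphi(\rho)=F_0-F-\tfrac12(1-\sigma)\Delta_0,\qquad \psi(\rho)=L-L_0-\tfrac12(1-\rho)\Delta_0 .$$

These functions are continuous, and (5) becomes

$$(1-\rho)\varphi(\rho)+(1-\sigma)\psi(\rho)\ge0.\tag{7}$$

The two coefficients are nonnegative and not both zero. Hence the closed sets $\{\varphi\ge0\}$ and $\{\psi\ge0\}$ cover $[q,1]$. By (7) the first contains $q$ and the second contains $1$. Since the interval is connected, they intersect, which proves (6).

Adding the inequalities (6) gives $\Delta\le\frac12(\rho+\sigma)\Delta_0$. Moreover $\rho+\sigma\le1+q$, because $(1-\rho)(1-\sigma)\ge0$. □

**Theorem 1.** *Let (1) satisfy the standing assumptions, let $\Gamma$ be any transformation function, and let $r_0,s_0>0$. There are positive, continuous, nonincreasing functions $r(t),s(t)$, $t\ge0$, with*

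$$r(0)=r_0,\qquad s(0)=s_0,\qquad r(t)s(t)=r_0s_0e^{-t},$$

*along which*

a) *$F$ is nonincreasing,*

b) *$L$ is nondecreasing,*

c) *$e^{t/2}\Delta$ is nonincreasing.*

*In particular, $F$ and $L$ converge monotonically to $f^*$, and $F-L\le e^{-t/2}\Delta(r_0,s_0)$.*

*Proof.* Fix an integer $N\ge1$ and apply Lemma 3 repeatedly with $q=e^{-1/N}$, starting from $(r_0,s_0)$. Assign the $k$-th pair to the time $k/N$, and interpolate $\ln r$ and $\ln s$ linearly. Both interpolants are nonincreasing and their sum is $\ln(r_0s_0)-t$. Hence both are 1-Lipschitz. By the Arzelà–Ascoli theorem they converge locally uniformly along a subsequence $N\to\infty$. The limits define $r(t)$ and $s(t)$.

Let $t_1<t_2$ and $k_j=\lfloor Nt_j\rfloor$. Between steps $k_1$ and $k_2$ of the $N$-th sequence, $F$ does not increase, $L$ does not decrease, and $\Delta$ is multiplied by at most

$$\Big(\frac{1+e^{-1/N}}2\Big)^{k_2-k_1}\longrightarrow e^{-(t_2-t_1)/2}.$$

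Lemma 1 allows us to pass to the limit, and a)–c) follow. □

The exponent $1/2$ cannot be increased, even if monotonicity is not required.

**Proposition 1.** *Let $n=1$, $f(x)=x$, $g(x)=(x,1-x)^\top$ and $\Pi(\xi)=e^{-1/\xi}\ln(e+\xi)$. If $0<r,s\le1$ and $rs=e^{-t}$, then*

$$\Delta(r,s)\ge\frac{r+s}{t+2}\ge\frac{2e^{-t/2}}{t+2}.$$

*Proof.* Stationarity gives $u_1=1+u_2$, so $\Delta=x+u_2$. If $u_2\ge1$, the first inequality is clear. Let $u_2<1$. Then

$$u_2\ge\frac{r}{\ln(e+1/s)}\ge\frac r{\ln(4/s)}\ge\frac r{t+2}.$$

If $x\le s$, then $r/2<r/u_1=\Pi(x/s)\le2e^{-s/x}$, whence $s/x\le\ln(4/r)\le t+2$. So $x\ge s/(t+2)$ in all cases. This proves the first inequality, and the second is $r+s\ge2\sqrt{rs}$. □

In this example the classical choice $s=1$ leaves a gap of at least $1/(t+2)$, whereas the gap in Theorem 1 decreases exponentially in $t$.

**Remark 1.** A monotone step can be found by finitely many exact minimizations of (2), without knowledge of $f^*$. Replace $\frac12$ by $\frac14$ in $\varphi$ and $\psi$, and accept $\rho$ if both are nonnegative. An accepted step has $\Delta\le\frac{3+q}4\Delta_0$. Inequality (7) remains valid and is now strict for $q<\rho<1$.

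If neither endpoint is accepted, then $\psi(q)<0$ and $\varphi(1)<0$. Bisect, keeping $\psi<0\le\varphi$ at the left end and $\varphi<0\le\psi$ at the right end. An infinite run would converge to a point with $\varphi=\psi=0$. Such a point can be neither an endpoint nor an interior point, so the bisection terminates.

**Remark 2.** By (5), decreasing $r$ alone never worsens $F$, and decreasing $s$ alone never worsens $L$. For $\Pi(\xi)=\xi^p$ both bounds depend only on $rs^p$, so the two operations are interchangeable. This explains [10, Theorem 1].

**Remark 3.** Separability is not needed in Lemma 2, which uses only the monotonicity of the gradient of a convex function. Let $g$ be concave with respect to a proper cone, for example the semidefinite cone. Let $\Phi$ be convex and $C^1$ on the interior of the cone, with $-\nabla\Phi$ taking values in the dual cone. Then Theorem 1 holds for $f+rs\,\Phi(g/s)$, with $u=-r\nabla\Phi(g/s)$, whenever the conclusions of Lemma 1 hold.

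## 4. Criterion of Monotonicity of $L(r)$ for Linear Programming

From now on $s=1$, $\Pi$ is smooth, and

$$f(x)=c^\top x,\qquad g(x)=Ax-b,\qquad \operatorname{rank}A=n,\qquad K^0\ne\emptyset.$$

The rows of $A$ are $a_i^\top$. We call $c$ *admissible* if the optimal set is nonempty and bounded. Every $c=A^\top u$ with $u>0$ is admissible, since the sublevel sets of $u^\top g$ on $K$ are bounded.

We allow positive weights $w_i$ and positive row multipliers $\kappa_i$, and minimize

$$c^\top x+r\sum_iw_i\,\Gamma(\kappa_ig_i(x)).\tag{8}$$

The proof of Lemma 1 is unaffected by these factors. The Hessian of (8) is positive definite, so the minimum point $x(r)$ is unique and $C^1$ in $r$. Put $\omega(\xi)=\xi/\Pi(\xi)$ and, at $x=x(r)$,

$$\xi_i=\kappa_ig_i(x),\qquad h_i=h(\xi_i),\qquad u_i=\frac{rw_i\,\omega(\xi_i)}{g_i(x)},\qquad d_i=\frac{u_ih_i}{g_i(x)}.\tag{9}$$

Then $A^\top u=c$ and $L(r)=c^\top x-u^\top g(x)=b^\top u$. When all $w_i=1$, this is the function $L(r)$ of Section 2 for the inequalities $\kappa_ig_i\ge0$.

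For $\lambda\in\ker A^\top$ the function $\lambda^\top g$ is constant. A *circuit* is a nonzero vector of $\ker A^\top$ with minimal support. Every kernel vector supported within the support of a circuit is a multiple of that circuit. Let $\mathcal C$ be the finite set of circuits with $\lambda^\top g\equiv1$, and define

$$S(\lambda,x)=\sum_i|\lambda_i|\,g_i(x),\qquad \Lambda=\sup\{S(\lambda,x)\mid\lambda\in\mathcal C,\ x\in K\}\in[1,\infty].\tag{10}$$

We put $\Lambda=1$ if $\mathcal C$ is empty. The number $\Lambda$ is unchanged by affine changes of variables and by positive rescaling of the $g_i$. Geometrically, the $\lambda_ig_i(x)$ are the barycentric coordinates of $x$ in a simplex, or a cylinder over a simplex, bounded by constraint hyperplanes.

For $d>0$ let $D=\operatorname{diag}(d)$ and $y(d)=g(z)$, where $z$ minimizes $\sum_id_ig_i(z)^2$ over $\mathbb R^n$. Thus $A^\top Dy(d)=0$.

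**Lemma 4.** *With $u$ and $d$ given by (9), $\ rL'(r)=-u^\top y(d)$.*

*Proof.* Let a dot denote $r\,d/dr$. Differentiating $u_i=rw_i\kappa_i/\Pi(\kappa_ig_i)$ and $A^\top u=c$ gives $\dot u=u-DA\dot x$ and $A^\top\dot u=0$. Since $y=Az-b$,

$$\dot L=b^\top\dot u=-y^\top\dot u=-y^\top u+y^\top DA\dot x=-u^\top y.\qquad\square$$

We use the conformal decomposition theorem [14]: every nonzero $\mu\in\ker A^\top$ is a sum of circuits $\lambda$ such that $\lambda_i\ne0$ implies $\lambda_i\mu_i>0$. The boundedness statement in the next lemma is well known; see, for example, [15].

**Lemma 5.** *For every $d>0$ we have $Dy(d)=\sum_jt_j\lambda^j$ with $t_j>0$ and $\lambda^j\in\mathcal C$, the sum being empty if $y(d)=0$. The vectors $y(d)$ are bounded uniformly in $d$.*

*Proof.* Decompose $\mu=Dy$ conformally. Each circuit that occurs satisfies

$$\lambda^\top g\equiv\lambda^\top y=\sum_i|\lambda_i||y_i|>0,$$

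so a positive multiple $\lambda^j$ of it belongs to $\mathcal C$. If $y_i\neq0$, then $\lambda^j_i\ne0$ for some $j$, and $|y_i|\le1/|\lambda_i^j|$. As $\mathcal C$ is finite, this bound is uniform. □

**Theorem 2.** *Let $\Pi$ be smooth, $\operatorname{rank}A=n$ and $K^0\ne\emptyset$. Define $\theta$ and $\Lambda$ by (4) and (10), with the convention $0\cdot\infty=0$. The following statements are equivalent:*

a) *$L(r)$ is monotone for all admissible $c$ and all positive $w_i$ and $\kappa_i$;*

b) *$\theta\Lambda\le1$.*

*If $\inf_{\xi>0}\xi/\Pi(\xi)=0$, the equivalence remains true when a) is restricted to $w_1=\dots=w_m=1$.*

*Proof.* Let $\lambda\in\mathcal C$, $x\in K^0$ and $S=S(\lambda,x)$. The positive terms $\lambda_ig_i(x)$ add up to $(S+1)/2$, and the negative terms add up to $-(S-1)/2$. Therefore, if $0<h_-\le h_i\le h_+$ on the support of $\lambda$, then

$$\sum_i\frac{\lambda_ig_i(x)}{h_i}\ \ge\ \frac{(h_++h_-)-(h_+-h_-)S}{2h_+h_-}.\tag{11}$$

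Equality holds if $h_i=h_+$ for $\lambda_i>0$ and $h_i=h_-$ for $\lambda_i<0$.

*Suppose that b) holds.* By (9) and Lemmas 4 and 5,

$$-rL'(r)=\sum_i\frac{d_iy_i\,g_i(x)}{h_i}=\sum_jt_j\sum_i\frac{\lambda_i^jg_i(x)}{h_i}.\tag{12}$$

Take $h_+=\max_ih_i$ and $h_-=\min_ih_i$. Condition b) makes the right side of (11) nonnegative for each $\lambda^j$. Hence $L'(r)\le0$.

*Suppose that $\theta\Lambda>1$.* As $K^0$ is dense in $K$, there are $\lambda\in\mathcal C$, $x\in K^0$ and $\xi,\eta>0$ with

$$\big(h(\xi)-h(\eta)\big)S(\lambda,x)>h(\xi)+h(\eta).$$

Let $I$ be the support of $\lambda$. For $i\in I$ put $w_i=1$, and put $\xi_i=\xi$ if $\lambda_i>0$ and $\xi_i=\eta$ if $\lambda_i<0$. The equality case of (11) gives

$$\sum_{i\in I}\frac{\lambda_ig_i(x)}{h(\xi_i)}<0.\tag{13}$$

We now make the remaining constraints negligible. Choose a sequence of positive pairs $(w,\zeta)$ along which

$$w\,\omega(\zeta)\to0,\qquad w\,\omega(\zeta)h(\zeta)\to0.\tag{14}$$

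One can always take $\zeta=1$ and $w\to0$.

If $\inf\omega=0$, one can instead take $w=1$. To see this, put $v(\tau)=\omega(e^\tau)$, choose $\tau_0$ with $v(\tau_0)<\varepsilon$, and minimize $v(\tau)+(\tau-\tau_0)^2$. At a minimum point, $v(\tau)<\varepsilon$ and $|v'(\tau)|=2|\tau-\tau_0|<2\sqrt\varepsilon$. For $\zeta=e^\tau$ we have $\omega(\zeta)h(\zeta)=v(\tau)-v'(\tau)$, so (14) follows as $\varepsilon\to0$.

For $i\notin I$ put $(w_i,\xi_i)=(w,\zeta)$. For all $i$ put $\kappa_i=\xi_i/g_i(x)$, define $u$ and $d$ by (9) with $r=1$, and let $c=A^\top u$. Then $c$ is admissible and $x=x(1)$. Along the sequence, $u_i$ and $d_i$ are constant for $i\in I$ and tend to zero for $i\notin I$.

By Lemma 5 we may assume that $y(d)\to\bar y$. The limit of $Dy(d)$ lies in $\ker A^\top$ and is supported in $I$, so it equals $t\lambda$ for some $t$. Since

$$1=\lambda^\top\bar y=t\sum_{i\in I}\lambda_i^2/d_i,$$

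we have $t>0$. By (13),

$$u^\top y(d)\longrightarrow\sum_{i\in I}u_i\frac{t\lambda_i}{d_i}=t\sum_{i\in I}\frac{\lambda_ig_i(x)}{h(\xi_i)}<0 .$$

Lemma 4 now gives $L'(1)>0$ for some member of the sequence, so a) fails. □

**Example.** Consider the trapezoid given by the irredundant system

$$g_1=x_1,\qquad g_2=2-x_1-x_2,\qquad g_3=x_2,\qquad g_4=1-x_2 .$$

The elements of $\mathcal C$ correspond to the identities

$$g_3+g_4=1,\qquad \tfrac12(g_1+g_2+g_3)=1,\qquad g_1+g_2-g_4=1.$$

Hence $\Lambda=\max_K(1+2g_4)=3$, and the criterion becomes $\sup h\le2\inf h$. Thus $\Pi(\xi)=\xi+\xi^2$ always gives a monotone $L(r)$ on this trapezoid. The functions $\xi+\xi^3$ and $e^\xi-1$ fail for suitable $c$ and $\kappa$, with all $w_i=1$. In particular, absence of redundant constraints does not guarantee monotonicity.

**Remark 4.** Let $A$ be totally unimodular, $b$ integral, and $g_i\le1$ on $K$ for all $i$. Each circuit is then a multiple of a $\{0,\pm1\}$-vector with at most $n+1$ nonzero entries. Integrality of $b$ gives $|\lambda_i|\le1$ for $\lambda\in\mathcal C$, so $\Lambda\le n+1$. Therefore $L(r)$ is monotone whenever $\sup h\le(1+2/n)\inf h$.

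## 5. Polytopes with Monotone $L(r)$ for Every $\Pi$

In this section $K$ is bounded, no inequality is redundant, and all $w_i=1$. The $g_i$ are then determined by $K$ up to positive factors, so we may write $\Lambda(K)$. A polytope of lower dimension is considered within its affine hull. A point is described by the single function $g\equiv1$ and has $\Lambda=1$.

A *basic solution* is a common zero, feasible or not, of $n$ functions $g_i$ with linearly independent $a_i$. If the convex hull of polytopes $K_1,K_2$ has dimension $\dim K_1+\dim K_2+1$, it is called their *join* $K_1*K_2$. We call a polytope *series-parallel* if, up to affine isomorphism, it is obtained from points by finitely many products and joins.

**Lemma 6.** $\Lambda(K_1\times K_2)=\Lambda(K_1*K_2)=\max\{\Lambda(K_1),\Lambda(K_2)\}$.

*Proof.* For the product we may assume that neither factor is a point. The constraint matrix is then block diagonal. Its circuits are those of the two factors, and the formula follows.

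For the join, note that a vector $\lambda$ with $\lambda^\top g\equiv1$ is a circuit exactly when the affine functions $g_i$ with $\lambda_i\ne0$ are linearly independent. Indeed, both conditions say that every kernel vector supported within the support of $\lambda$ is a multiple of $\lambda$.

Restriction to $K_1$ and $K_2$ identifies affine functions on $K_1*K_2$ with pairs of affine functions. The facets of the join are given by the pairs $(g_i,0)$ and $(0,g'_j)$, where the $g_i$ describe $K_1$ and the $g'_j$ describe $K_2$. The constant $1$ is the pair $(1,1)$. Hence $\mathcal C=\mathcal C_1\times\mathcal C_2$. For $x=\alpha x^1+(1-\alpha)x^2$ with $x^j\in K_j$ and $0\le\alpha\le1$,

$$S\big((\lambda^1,\lambda^2),x\big)=\alpha S(\lambda^1,x^1)+(1-\alpha)S(\lambda^2,x^2).$$

Taking the supremum completes the proof. □

We need two facts about Crapo's invariant $\beta(M)$ of a matroid $M$.

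* The number $\beta(M)$ is a nonnegative integer. If $e$ is neither a loop nor a coloop, then $\beta(M)=\beta(M\setminus e)+\beta(M/e)$. A matroid with at least two elements is disconnected if and only if its invariant is zero [3].
* Let the hyperplanes $g_i=0$ be distinct, with normals spanning $\mathbb R^n$. The number of bounded components of the complement of their union is $\beta(M)$, where $M$ is the linear matroid of the affine functions $g_1,\dots,g_m,1$ [16].

A family of nonzero vectors has a disconnected matroid exactly when it splits into two nonempty parts whose spans meet only in zero.

**Lemma 7.** *The following are equivalent: $\Lambda(K)=1$; every basic solution belongs to $K$; $K$ is series-parallel.*

*Proof.* For $\lambda\in\mathcal C$ we have

$$S(\lambda,x)=1+2\sum_{\lambda_i<0}|\lambda_i|g_i(x).$$

So $\Lambda(K)=1$ means that all elements of $\mathcal C$ are nonnegative.

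Let $z$ be a basic solution with index set $B$ and $g_k(z)<0$. Writing $a_k=\sum_{i\in B}\gamma_ia_i$ gives $g_k-\sum_{i\in B}\gamma_ig_i\equiv g_k(z)$. Division by $g_k(z)$ produces $\lambda\in\mathcal C$ with $\lambda_k<0$.

Conversely, let $\lambda\in\mathcal C$ and $\lambda_k<0$. The vectors $a_i$ with $i\ne k$ and $\lambda_i\ne0$ are independent. Extend them to a basis among the rows of $A$. The resulting basic solution $z$ satisfies $\lambda_kg_k(z)=1$ and is therefore infeasible. Thus the first two conditions are equivalent. By Lemma 6, the third implies them.

Assume the first two conditions and $n\ge1$. By Lemma 6 and induction on $n$, it suffices to show that $K$ is a product or a join of polytopes of smaller dimension.

The vertices of any bounded region of the arrangement $\{g_i=0\}$ are basic solutions, so the region lies in $K$. Hence $K^0$ is the only bounded region, and $\beta(M)=1$.

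Since $K$ is bounded, $\ker A^\top$ contains a strictly positive vector $\nu$ [10, Lemma 3]. As $K^0\neq\emptyset$, we may normalize it so that $\nu^\top g\equiv1$. Thus the element $e$ of $M$ given by the constant function is neither a loop nor a coloop. Because $m\ge2$ and $\beta(M)=1$, one of $M/e$ and $M\setminus e$ is disconnected.

The matroid $M/e$ is that of the normals $a_i$. If it is disconnected, a linear change of variables makes $A$ block diagonal. Then $K$ is a product of two polytopes of positive dimension.

The matroid $M\setminus e$ is that of the linear forms $a_i^\top x-b_i\tau$, which span the dual of $\mathbb R^{n+1}$. The identity $\tau=\nu^\top(Ax-\tau b)$ shows that $\tau>0$ at every nonzero point of the cone $\{(x,\tau)\mid Ax-\tau b\ge0\}$. So this is the cone over $K\times\{1\}$. If $M\setminus e$ is disconnected, the cone is a direct sum of two nonzero cones. Then $K$ is the join of their sections by $\tau=1$. □

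**Theorem 3.** *Let $K=\{x\in\mathbb R^n\mid Ax\ge b\}$, $n\ge1$, be bounded, with $K^0\ne\emptyset$ and without redundant inequalities. The following statements are equivalent:*

a) *for the given inequalities (all $\kappa_i=1$), $L(r)$ is monotone for every $c$ and every smooth $\Pi$;*

b) *for $\Pi(\xi)=e^\xi-1$, $L(r)$ is monotone for every $c$ and all positive $\kappa_i$;*

c) *$\Lambda(K)=1$;*

d) *every basic solution is feasible;*

e) *$K$ is series-parallel.*

*If they hold, then $L'(r)<0$ for all $r>0$, all $c$, all positive $\kappa_i$ and all smooth $\Pi$.*

*Proof.* Statements c), d) and e) are equivalent by Lemma 7.

For $\Pi(\xi)=e^\xi-1$ the elasticity $\xi/(1-e^{-\xi})$ is unbounded, so $\theta=1$. Also $\inf\omega=0$. By Theorem 2, b) and c) are equivalent.

Assume c). All $\lambda^j$ in (12) are then nonnegative and nonzero. The sum is nonempty, since $y(d)=0$ would make $K$ a translated cone with nonempty interior. Hence $L'(r)<0$. This proves a) and the last assertion.

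It remains to show that a) fails when d) fails. Let $z$ be a basic solution with index set $B$ and $g_k(z)<0$. Put $d_i=1$ for $i\in B$ and $d_i=\varepsilon$ otherwise. Then

$$\sum_{i\in B}y_i(d)^2\le\varepsilon\sum_ig_i(z)^2,$$

so the least squares point tends to $z$ as $\varepsilon\to0$. Fix $\varepsilon$ for which $y_k(d)<0$.

Since the $k$-th inequality is not redundant, some point of $K$ has $g_k=0$ and $g_i>0$ for all $i\ne k$. The $g_i$ are pairwise different affine functions. So near this point there is $x\in K^0$ at which their values are distinct and $g_k(x)$ is the smallest.

Choose $u>0$ with $u_k=1$ such that $g_i(x)<g_j(x)$ implies $u_i>u_j$. Take the components other than $u_k$ so small that $u^\top y(d)<0$.

The numbers $1/u_i$ increase strictly with $g_i(x)$. Hence there is a smooth $\Pi$ with

$$\Pi(g_i(x))=\frac1{u_i},\qquad \Pi'(g_i(x))=\frac{d_i}{u_i^2}\qquad(i=1,\dots,m).$$

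Indeed, one may take for $\Pi'$ any positive continuous function with these values at the nodes, the required integrals between consecutive nodes (starting from $0$), and infinite total integral.

For $c=A^\top u$ we have $x=x(1)$, and (9) returns the chosen $u$ and $d$. Lemma 4 gives $L'(1)=-u^\top y(d)>0$, so a) fails. □

**Remark 5.** In the plane the series-parallel polytopes are the triangles and the parallelograms. In dimension three there are four affine types: the tetrahedron, the triangular prism, the cube and the pyramid over a square. The pyramid is the first of them that is not a product of simplices, so the class found in [10] is a proper subclass of the full answer. The name comes from network theory [4]: for polytopes of unit flows in acyclic two-terminal networks, series connection gives the product and parallel connection gives the join.

## References

1. Auslender A., *Penalty and barrier methods: a unified framework*, SIAM J. Optim. **10** (1999), 211–230.
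2. Brylawski T. H., *A combinatorial model for series-parallel networks*, Trans. Amer. Math. Soc. **154** (1971), 1–22.
3. Crapo H. H., *A higher invariant for matroids*, J. Combin. Theory **2** (1967), 406–417.
4. Duffin R. J., *Topology of series-parallel networks*, J. Math. Anal. Appl. **10** (1965), 303–318.
5. Den Hertog D., Roos C. and Terlaky T., *On the classical logarithmic barrier function method for a class of smooth convex programming problems*, Report 90–28, Delft University of Technology (1990).
6. Den Hertog D., Roos C. and Terlaky T., *Inverse barrier methods for linear programming*, RAIRO Oper. Res. **28** (1994), 135–163.
7. Fiacco A. V. and McCormick G. P., *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.
8. Gonzaga C. C. and Castillo R. A., *A nonlinear programming algorithm based on non-coercive penalty functions*, Math. Programming **96** (2003), 87–101.
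9. González-Sanz A., Nutz M. and Riveros Valdevenito A., *Monotonicity in quadratically regularized linear programs*, arXiv:2408.07871 (2024).
10. Hamala M. and Halická M., *Monotonicity of the Lagrangian function in the parametric interior point methods of convex programming*, Acta Math. Univ. Comenianae **61** (1992), 41–55.
11. Megiddo N., *Pathways to the optimal set in linear programming*, in Progress in Mathematical Programming, Springer, New York, 1989, pp. 131–158.
12. Milchtaich I., *Network topology and the efficiency of equilibrium*, Games Econom. Behav. **57** (2006), 321–346.
13. Mizuno S., Todd M. J. and Tunçel L., *Monotonicity of primal and dual objective values in primal-dual interior-point algorithms*, SIAM J. Optim. **4** (1994), 613–625.
14. Rockafellar R. T., *The elementary vectors of a subspace of $R^N$*, in Combinatorial Mathematics and its Applications, Univ. of North Carolina Press, 1969, pp. 104–127.
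15. Todd M. J., *A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm*, Oper. Res. **38** (1990), 1006–1018.
16. Zaslavsky T., *Facing up to arrangements: face-count formulas for partitions of space by hyperplanes*, Mem. Amer. Math. Soc., no. 154 (1975).
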